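# WORST-CASE TAIL OF THE NUMBER OF REINITIALIZATIONS IN TRUNCATED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic approximation with controlled Markov noise and adaptive truncations, in the version where the stepsize index is never rewound. Andrieu, Moulines and Priouret proved that the probability $Q_k$ of at least $k$ reinitializations satisfies $Q_k^{1/k}\to0$. Under the same assumptions we prove that $(k!\,Q_k)^{1/k}\to0$, and that no rate of convergence holds over the whole class. When the stepsizes and increment thresholds are powers of $n$, we determine the worst case of $Q_k$ up to a factor $C^k$. Under a local geometric drift condition and a qualitative averaging condition, we show that the number of reinitializations is stochastically dominated by a sum of independent Bernoulli variables. With monotonicity and summability conditions on the tuning sequences, we also describe the worst case of $\log Q_k$, up to constants, by a deterministic minimization problem. For fields bounded locally in the parameter and stepsizes $1/n$, this gives a doubly exponential tail.

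**Key words.** Stochastic approximation, controlled Markov chain, randomly varying truncation, drift condition, stochastic domination.

**AMS subject classifications.** 62L20, 60J05, 60F10

## 1. Introduction

Stochastic approximation (SA) looks for a zero of a function $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$ through the recursion

$$\theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},X_n),\qquad X_n\sim P_{\theta_{n-1}}(X_{n-1},\cdot),\tag{1.1}$$

where $P_\theta$ is a Markov kernel with invariant law $\pi_\theta$. The iterates need not remain in a compact set. A remedy going back to [7] and [6] is to start again, with a larger truncation set, whenever they leave the current one. Andrieu, Moulines and Priouret [2] (hereafter AMP) also start again when the $n$th increment exceeds a threshold $\epsilon_n$. Let $Q_k$ be the probability of at least $k$ reinitializations. The stability theorem of AMP (their Theorem 4.6) states that, under conditions (A1)–(A3) recalled below,

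$$\lim_{k\to\infty}k^{-1}\log Q_k=-\infty .\tag{1.2}$$

Later work has mostly concerned almost sure statements. Finiteness of the number of reinitializations is proved in [15] for martingale noise and in [10] for discontinuous fields. Expanding projections without restarts are treated in [3], and convergence without square summable stepsizes in [14] and [17]. A second line of work bounds the probability of a single escape after a given time: see [5], [12], [13], and the recent paper [16], which finds the optimal polynomial exponent for a projected recursion under second moments. To our knowledge, the best available estimate of $Q_k$ is still the one in the proof of (1.2), and no matching lower bound is known.

That proof bounds each run between two reinitializations as if it began at the earliest possible time and had the whole future in which to fail. But the runs occupy disjoint intervals of time, so most of them must be either short or late. Using this, we prove under the assumptions of AMP that

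$$\lim_{k\to\infty}k^{-1}\log(k!\,Q_k)=-\infty\tag{1.3}$$

(Theorem 4.2). If also $\gamma_n\asymp n^{-a}$ and $\epsilon_n\asymp n^{-b}$, we obtain $Q_k\le C^k(k!)^{-p(a-b)}$, where $p$ is the moment exponent in (A2). Propositions 4.1 and 4.4 of AMP give, in place of $p(a-b)$, the exponent

$$\min\{p(a-\tfrac12),\ p(a+\alpha b-1),\ p(a-b)-1\},$$

where $\alpha$ is the Hölder exponent in (A2). For $p=2$, $\alpha=a=1$ and $b=1/4$, the exponent thus rises from $1/2$ to $3/2$. Both the factor $k!$ in (1.3) and the exponent $p(a-b)$ are optimal.

We then replace (A2) by a geometric drift condition and an averaging condition that involves no modulus of continuity. These follow from each of the two sets of verifiable conditions in AMP, and from the assumptions on the model in [10]. Under them, the number of reinitializations is dominated by a sum of independent Bernoulli variables (Theorem 5.3). If the tuning sequences also satisfy the monotonicity and summability condition (D3), we find the worst case of $\log Q_k$ up to constants, for noise ranging from heavy tailed to bounded (Theorem 5.4 and Proposition 6.3).

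Optimality always refers to the class of models satisfying the assumptions. A particular model may have a lighter tail.

Sections 2 and 3 describe the algorithm and reduce the problem to one run. The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6. Section 7 treats the adaptive Metropolis algorithm. Technical proofs are in the appendices.

## 2. Setting and algorithm

Let $\Theta\subset\mathbb R^d$ be open and let $\mathsf X$ be a measurable space. For $\theta\in\Theta$, let $P_\theta$ be a Markov kernel on $\mathsf X$ with invariant probability $\pi_\theta$, let $H_\theta=H(\theta,\cdot):\mathsf X\to\mathbb R^d$ be $\pi_\theta$-integrable, and put $h(\theta)=\pi_\theta(H_\theta)$. All functions and kernels are jointly measurable in their arguments. We write $\|f\|_V=\sup|f|/V$ and set $\inf\emptyset=\infty$.

Fix a set $\mathsf K\subset\mathsf X$ and compact sets $\mathcal K_i\subset\operatorname{int}\mathcal K_{i+1}$, $i\ge0$, with union $\Theta$. The stepsizes $(\gamma_n,n\ge1)$ are positive and non-increasing throughout. The thresholds $\epsilon_n$ lie in $(0,\infty]$, and the choice $\epsilon_n\equiv\infty$ removes the test on the increments.

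**Algorithm 1.** Start from $(X_0,\theta_0)\in\mathsf K\times\mathcal K_0$ and $\kappa_0=0$. For $n\ge1$:

1. Given the past, draw $\bar X_n\sim P_{\theta_{n-1}}(X_{n-1},\cdot)$ and put $\bar\theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},\bar X_n)$.
2. If $\bar\theta_n\in\mathcal K_{\kappa_{n-1}}$ and $|\bar\theta_n-\theta_{n-1}|\le\epsilon_n$, put $(X_n,\theta_n,\kappa_n)=(\bar X_n,\bar\theta_n,\kappa_{n-1})$.
3. Otherwise put $\kappa_n=\kappa_{n-1}+1$ and choose $(X_n,\theta_n)\in\mathsf K\times\mathcal K_0$ by any non-anticipating rule.

This is the algorithm of AMP with their function $\phi$ equal to $1$, the case covered by their Theorem 4.6. Let $(\mathcal G_n)$ be its filtration and $\kappa=\sup_n\kappa_n$. Let $T_k$ be the time of the $k$th reinitialization, so that $T_k\ge k$, and define

$$Q_k=\sup_{(x,\theta)\in\mathsf K\times\mathcal K_0}\mathbb P_{x,\theta}(\kappa\ge k)=\sup_{(x,\theta)\in\mathsf K\times\mathcal K_0}\mathbb P_{x,\theta}(T_k<\infty).$$

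The letter $C$ denotes a constant that may change from line to line. It does not depend on $k$, on time indices, on the starting point or on the rule in step 3.

## 3. Lyapunov function and reduction to a single run

**(A1)** The function $h$ is continuous. There are a $C^1$ function $w:\Theta\to[0,\infty)$ with compact level sets $\mathcal W_M=\{w\le M\}$, and a number $M_0$, such that $\langle\nabla w,h\rangle<0$ outside $\mathcal W_{M_0}$.

Under (A1), fix $M>M_0$ and $\delta_1>0$ such that $\mathcal W_M$ contains every point within distance $\delta_1$ of $\mathcal K_0$. Put $\mathcal K=\mathcal W_{M+1}$ and fix $k_0\ge1$ with $\mathcal K\subset\mathcal K_{k_0}$. We quote Proposition 3.2 of AMP, applied at level $M$.

**Lemma 3.1.** *Assume (A1). There are $\delta_0,\lambda_0>0$ with the following property. Let $\vartheta_0\in\mathcal W_M$ and $\vartheta_j=\vartheta_{j-1}+\rho_j(h(\vartheta_{j-1})+\xi_j)$. If $0<\rho_j\le\lambda_0$ and $|\sum_{i\le j}\rho_i\xi_i|\le\delta_0$ for all $j\le n$, then $\vartheta_j\in\mathcal K$ for all $j\le n$.*

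A *run from time $m$* is the recursion (1.1) for $n>m$, started at $(X_m,\theta_m)=(x,\theta)$ and killed on leaving $\Theta$. Denote its law by $\mathbb P^m_{x,\theta}$ and its filtration by $(\mathcal F_n)$. For a number $\rho\in(0,1]$, to be chosen later, put

$$\tau=\inf\{j>m:\ \theta_j\notin\mathcal K\ \text{ or }\ |\theta_j-\theta_{j-1}|>\epsilon_j\wedge\rho\}.$$

Let $i\ge k_0$. Given $\mathcal G_{T_i}$, on $\{T_i=m\}$, the proposals of Algorithm 1 follow a run from time $m$ up to and including its stopping time, which we call $\tau_i$. This run starts in $\mathsf K\times\mathcal K_0$, and

$$T_i<\tau_i\le T_{i+1}.\tag{3.1}$$

The next two lemmas turn bounds on the distribution function of $\tau$ into bounds on $Q_k$. Their hypotheses are required for one value of $\rho$, all $m<n$, and all $(x,\theta)\in\mathsf K\times\mathcal K_0$.

**Lemma 3.2.** *Let $q_j>0$ and suppose that $\mathbb P^m_{x,\theta}(\tau\le n)\le\sum_{j=m+1}^nq_j$. Then there is $C$ such that $Q_k\le\mathbb P(\sum_n\zeta_n\ge k)$ for all $k$, where the $\zeta_n$ are independent Bernoulli variables with parameters $1\wedge Cq_n$.*

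*Proof.* If $\sum q_j=\infty$, then $\sum\zeta_n=\infty$ a.s. Otherwise choose $m_0\ge k_0$ with $\sum_{j>m_0}q_j\le1/2$, and $C\ge2$ with $Cq_n\ge1$ for $n\le m_0$. Let $S_m=\inf\{j>m:\zeta_j=1\}$. For $m\ge m_0$ and $t=\sum_{j=m+1}^nq_j$,

$$\mathbb P(S_m\le n)\ge1-e^{-2t}\ge t.$$

By (3.1), for $i\ge m_0$, the conditional law of $T_{i+1}$ on $\{T_i=m\}$ is therefore stochastically larger than the law of $S_m$.

Put $G_l(m)=\mathbb P(\sum_{j>m}\zeta_j\ge l)$ and $G_l(\infty)=0$. Each $G_l$ is non-increasing, and $\mathbb E\,G_l(S_m)=G_{l+1}(m)$. Induction on $l$ gives $\mathbb P(T_{i+l}<\infty\mid\mathcal G_{T_i})\le G_l(T_i)$ for all $i\ge m_0$. Hence $Q_{m_0+l}\le G_l(m_0)=\mathbb P(\sum_n\zeta_n\ge m_0+l)$. For $k\le m_0$ the asserted bound equals $1$. ∎

**Lemma 3.3.** *Let $(q_j)$ and $(q'_j)$ be positive summable sequences with tails $R_m=\sum_{j>m}q_j$ and $R'_m=\sum_{j>m}q'_j$, and let $\nu\ge1$. Suppose that*

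$$\mathbb P^m_{x,\theta}(\tau\le n)\le C\sum_{j=m+1}^nq_j+C\Big(\sum_{j=m+1}^nq'_j\Big)^\nu .$$

*Then $Q_k\le C^k\prod_{j=1}^kz_j$, where $z_j=R_{\lfloor j/2\rfloor}/j+(R'_{\lfloor j/2\rfloor}/j)^\nu$. In particular $(k!\,Q_k)^{1/k}\to0$.*

*Proof.* Let $k\ge2k_0$, $m=\lfloor k/2\rfloor$ and $l=k-m$. Give each time $j>m$ the weight $\mu_j=l(q_j/R_m+q'_j/R'_m)$. The total weight is $2l$.

For a run from a time $m'\ge m$, let $L=\sum_{m'<j\le\tau}\mu_j$. The event $\{\tau<\infty,L\le t\}$ is the increasing union of the events $\{\tau\le n\}$ over those $n$ with $\sum_{m'<j\le n}\mu_j\le t$. Its probability is thus at most $CtR_m/l+C(tR'_m/l)^\nu$. Integrating against $e^{-t}dt$ gives

$$\mathbb E^{m'}_{x,\theta}[e^{-L};\tau<\infty]\le C\{R_m/l+(R'_m/l)^\nu\}.$$

On $\{T_k<\infty\}$, the $l$ runs starting at $T_m,\dots,T_{k-1}$ all stop, and by (3.1) their weights add up to at most $2l$. Conditioning successively at these times, we get

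$$Q_k\le Q_m\,e^{2l}\,C^l\{R_m/l+(R'_m/l)^\nu\}^l.$$

For $m<j\le k$ we have $\lfloor j/2\rfloor\le m$ and $j\le2l$, so the expression in braces is at most $2^\nu z_j$. Hence $Q_k\le Q_m\prod_{j=m+1}^k(Cz_j)$. Enlarge $C$ so that $Cz_j\ge1$ for $j<2k_0$. The bound then follows by induction on $k$. The last assertion holds because $jz_j\to0$. ∎

## 4. Control of the fluctuations

The following is condition (A2) of AMP, with one item that we do not need left out.

**(A2)** There are $W:\mathsf X\to[1,\infty]$, $\alpha\in(0,1]$, $p\ge2$ and solutions $g_\theta$ of $g_\theta-P_\theta g_\theta=H_\theta-h(\theta)$ with the following property. For each compact $\mathcal C\subset\Theta$ there are $C$ and $\epsilon_*>0$ such that, for $\theta,\theta'\in\mathcal C$:

(i) $|H_\theta|+|g_\theta|+|P_\theta g_\theta|\le CW$ and $|g_\theta-g_{\theta'}|+|P_\theta g_\theta-P_{\theta'}g_{\theta'}|\le C|\theta-\theta'|^\alpha W$;

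(ii) for all $x$ and all $m<j$,
$$\mathbb E^m_{x,\theta}\big[W^p(X_j);\ \theta_i\in\mathcal C\text{ and }|\theta_i-\theta_{i-1}|\le\epsilon_*\text{ for }m<i<j\big]\le CW^p(x).$$

Here and below we write

$$\beta_n=\Big(\frac{\gamma_n}{\epsilon_n\wedge1}\Big)^p.$$

**Proposition 4.1.** *Assume (A1), (A2) and $\sup_{\mathsf K}W<\infty$. There are $\rho$ and $C$ such that, for $m<n$ and $(x,\theta)\in\mathsf K\times\mathcal K_0$,*

$$\mathbb P^m_{x,\theta}(\tau\le n)\le C\sum_{j=m+1}^n\beta_j+C\Big(\sum_{j=m+1}^n\gamma_j^{1+\alpha}\Big)^{p/(1+\alpha)}.$$

This is proved in Appendix A. The stepsize condition of AMP, in the form given in the journal version, is

**(A3)** $\epsilon_n\downarrow0$, $\sum\gamma_n=\infty$ and $\sum\{\gamma_n^2+\gamma_n\epsilon_n^\alpha+(\gamma_n/\epsilon_n)^p\}<\infty$.

It forces $\gamma_n\le\epsilon_n\le1$ for large $n$, and so implies

**(A3′)** $\sum(\beta_n+\gamma_n^{1+\alpha})<\infty$.

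**Theorem 4.2.** *Assume (A1), (A2), (A3′) and $\sup_{\mathsf K}W<\infty$. Then*

$$\lim_{k\to\infty}k^{-1}\log(k!\,Q_k)=-\infty.$$

*If moreover $\gamma_n\asymp n^{-a}$ and $\epsilon_n\wedge1\asymp n^{-b}$, then $Q_k\le C^k(k!)^{-p(a-b)}$.*

*Proof.* Apply Lemma 3.3 with $q_j=\beta_j$, $q'_j=\gamma_j^{1+\alpha}$ and $\nu=p/(1+\alpha)\ge1$. In the second case $b\ge0$, and (A3′) gives $p(a-b)>1$ and $a(1+\alpha)>1$. Therefore $z_j\le C(j^{-p(a-b)}+j^{-pa})\le Cj^{-p(a-b)}$. ∎

## 5. Drift conditions

### 5.1. Assumptions

We measure the size of $H$ against a drift function through an *envelope*. This is a non-decreasing $C^1$ function $\psi:[1,\infty)\to[1,\infty)$ with $\psi(1)=1$. Put

$$\chi(v)=\frac v{\psi(v)},\qquad U(v)=\int_1^v\frac{dz}{\chi(z)},\qquad\Phi=U^{-1}:[0,\infty)\to[1,\infty).$$

We call $\psi$ *admissible* if $\chi$ is concave, $v^{-\sigma}\chi(v)$ is non-decreasing for some $\sigma\in(0,1)$, and $u\Phi'(u)/\Phi(u)$ is non-decreasing. Monotonicity of $\psi$ and of $v^{-\sigma}\chi(v)$ then gives

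$$\psi(v)\le v^{1-\sigma},\qquad\Phi(u)\le e^u,\qquad\psi(v)\le1+U(v),\qquad U(e^s)\le s\psi(e^s).\tag{5.1}$$

Direct differentiation shows that the following envelopes are admissible.

- **(Pol)** $\psi(v)=v^{1/p}$ with $p>1$. Here $\Phi(u)=(1+u/p)^p$.
- **(Log)** $\psi(v)=\big(1+\frac r{r+2}\log v\big)^{1/r}$ with $r>0$. Here $\Phi'(u)/\Phi(u)=\big(1+\frac{r+1}{r+2}u\big)^{-1/(1+r)}$.
- **(Bdd)** $\psi\equiv1$. Here $\Phi(u)=e^u$.

Fix an admissible $\psi$ and a function $V:\mathsf X\to[1,\infty)$.

**(D1)** For each compact $\mathcal C\subset\Theta$ there are $C,B,\epsilon_*>0$, $\lambda\in(0,1)$ and functions $V_\theta$ such that, for $\theta,\theta'\in\mathcal C$ with $|\theta-\theta'|\le\epsilon_*$,

$$|H_\theta|\le C\psi(V),\qquad V\le V_\theta\le CV,\qquad P_\theta V_\theta\le\lambda V_{\theta'}+B.$$

**(D2)** For each $\vartheta\in\Theta$ and $\eta>0$ there are a bounded function $g:\mathsf X\to\mathbb R$ and a neighbourhood $O$ of $\vartheta$ such that

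$$\langle\nabla w(\vartheta),H_\theta-h(\vartheta)\rangle\le g-P_{\theta'}g+\eta V\qquad\text{for all }\theta,\theta'\in O.$$

Usually $V_\theta=V$. The dependence on $\theta$ is allowed so as to include drift conditions in several steps.

**Proposition 5.1.** *Assume (A1). All bounds below are required uniformly for parameters in compact sets.*

*(a) Suppose that $|H_\theta|\le C\psi(V)$, $P_\theta V\le CV$ and $P_\theta^mV\le\lambda V+B$ for some $m\ge1$ and $\lambda\in(0,1)$. If $\theta\mapsto P^i_\theta V$ is $\|\cdot\|_V$-continuous for $1\le i<m$, then (D1) holds.*

*Assume now (D1), and let $W=V^{1/p}$ for some $p>1$. Then (D2) holds in each of the following cases.*

*(b) The equation $g_\theta-P_\theta g_\theta=H_\theta-h(\theta)$ has solutions with $|g_\theta|\le CW$, and both $\theta\mapsto g_\theta$ and $\theta\mapsto P_\theta g_\theta$ are $\|\cdot\|_V$-continuous.*

*(c) We have $|H_\theta|\le CW$, and $\|P^n_\theta f-\pi_\theta f\|_W\le C\lambda^n\|f\|_W$ for some $\lambda<1$. The map $\theta\mapsto P_\theta$ is continuous in the operator norm induced by $\|\cdot\|_W$. For each $\vartheta$, $\pi_\vartheta(\sup_{|\theta-\vartheta|\le\delta}|H_\theta-H_\vartheta|)\to0$ as $\delta\to0$.*

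This is proved in Appendix B. It shows that conditions (DRI) and (BMP) of AMP each imply (D1) and (D2) with envelope (Pol), our $V$ being the $p$th power of theirs. Indeed, the continuity in (a) follows from (DRI3), or from (BMP3)–(BMP4), by telescoping $P^i_\theta-P^i_{\theta'}$, and (b) is given by their Propositions 5.1 and 5.2. Conditions H1–H4 of [10] are covered by (a) with $m=1$ and by (c).

### 5.2. Comparison with independent trials

Let $\psi^{-1}(t)=\inf\{v\ge1:\psi(v)>t\}$. For $c>0$ define

$$q_n(c)=\frac1{\Phi(c/\gamma_n)}+\frac1{\psi^{-1}(c\epsilon_n/\gamma_n)},$$

which is non-increasing in $c$.

**Proposition 5.2.** *Assume (A1), (D1) and (D2). There are $\rho,c_1,C>0$, independent of $(\gamma_n)$ and $(\epsilon_n)$, such that for all $m<n$, $x\in\mathsf X$ and $\theta\in\mathcal W_M$,*

$$\mathbb E^m_{x,\theta}[V(X_n);\tau\ge n]\le CV(x),\tag{5.2}$$

$$\mathbb P^m_{x,\theta}(\tau\le n)\le CV(x)\sum_{j=m+1}^nq_j(c_1).\tag{5.3}$$

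This is proved in Appendix C.

**Theorem 5.3.** *Assume (A1), (D1), (D2) and $\sup_{\mathsf K}V<\infty$. There is $C$ such that*

$$Q_k\le\mathbb P\Big(\sum_{n\ge1}\zeta_n\ge k\Big)\qquad\text{for all }k,$$

*where the $\zeta_n$ are independent Bernoulli variables with parameters $1\wedge Cq_n(c_1)$. In case (Pol), for any $p>1$, one may replace $q_n(c_1)$ by $\beta_n$. In that case both conclusions of Theorem 4.2 hold as soon as $\sum\beta_n<\infty$, the second again for power sequences.*

*Proof.* Combine (5.3) with Lemma 3.2. In case (Pol) we have $\Phi(u)\ge(u/p)^p$ and $\psi^{-1}(t)\ge t^p$, so $q_n(c_1)\le C\beta_n$. For the last assertion use Lemma 3.3 with $q_j=q'_j=\beta_j$ and $\nu=1$. ∎

### 5.3. The exponent for a general envelope

For light tails, Theorem 5.3 ignores the time needed to leave $\mathcal K$. An excursion of $\log V$ to height $s$ can have probability $e^{-O(s)}$, last about $s$ steps, and produce a field of size $\psi(e^s)$. This suggests the following definition.

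A *block* is a pair of integers $(\ell,s)$ with $1\le\ell\le s$. It is *$c$-feasible at time $m$* if

$$\psi(e^s)\,\max\Big\{\gamma_{m+1}+\dots+\gamma_{m+\ell},\ \frac{\gamma_{m+1}}{\epsilon_{m+1}}\Big\}\ge c.\tag{5.4}$$

With $n_0=0$ and $n_i=\ell_1+\dots+\ell_i$, put

$$I_k(c)=\inf\{s_1+\dots+s_k:\ (\ell_i,s_i)\text{ is }c\text{-feasible at time }n_{i-1}\text{ for }1\le i\le k\}.$$

**(D3)** $\sum\gamma_n=\infty$, the sequence $\gamma_n/\epsilon_n$ is non-increasing, and there is $\eta_0\in(0,1)$ such that $\sum_nq_n(c)^{1-\eta_0}<\infty$ for every $c>0$.

Under (D3), $I_k(c)$ is finite, and a block feasible at some time is feasible at all earlier times. Also $\gamma_n\to0$, and $\gamma_n/\epsilon_n\to0$ because $\psi^{-1}=1$ on $(0,1)$. The $i$th block satisfies $\psi(e^{s_i})\max\{s_i\gamma_i,\gamma_i/\epsilon_i\}\ge c$, so $s_i$ is bounded below by a sequence tending to infinity. Hence $I_k(c)/k\to\infty$.

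**Theorem 5.4.** *Assume (A1), (D1)–(D3) and $\sup_{\mathsf K}V<\infty$. There is $c>0$ such that, for all large $k$,*

$$Q_k\le\exp\{-\eta_0I_k(c)/3\}.$$

*Proof.* Take $\rho$ and $c_1$ from Proposition 5.2, and let $|H_\theta|\le C_H\psi(V)$ on $\mathcal K$. Choose $c\le c_1\wedge\gamma_{k_0}$ with $C_Hc\le\rho\wedge\delta_1$. In particular $C_Hc\le1$.

Consider a run from time $m$ started in $\mathsf K\times\mathcal K_0$. On $\{\tau<\infty\}$, let $J$ be the least $s$ for which some block $(\ell,s)$ with $\ell\le\tau-m$ is $c$-feasible at time $m$. We claim that

$$\mathbb P^m_{x,\theta}(\tau<\infty,\ J>s)\le Ce^{-\eta_0s},\qquad s=1,2,\dots\tag{5.5}$$

Let $E$ be the event that $V(X_j)\le e^s$ for $m<j\le(m+s)\wedge\tau$. By (5.2), its complement has probability at most $Cse^{-s}$.

On $E\cap\{\tau<\infty,J>s\}$, put $\ell=s\wedge(\tau-m)$. The block $(\ell,s)$ is not feasible. For $m<j\le m+\ell$ we have $|\theta_j-\theta_{j-1}|\le C_H\gamma_j\psi(e^s)$. The failure of (5.4) shows that each of these increments is at most $\epsilon_j$ and that their sum is at most $\rho\wedge\delta_1$. Hence $\tau>m+\ell$. It follows that $\ell=s$, that $\theta_{m+s}\in\mathcal W_M$, and that $(s,s)$ is not feasible at time $m$.

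The last condition is deterministic, and we may assume it, since otherwise the event is empty. By (5.1) it gives $\gamma_jU(e^s)<c$ and $\psi(e^s)<c\epsilon_j/\gamma_j$ for every $j>m+s$. Thus $q_j(c)\le2e^{-s}$ for these $j$. By the Markov property at time $m+s$, (5.3) and (5.2), the event has probability at most

$$C\sum_{j>m+s}q_j(c)\le C(2e^{-s})^{\eta_0}\sum_jq_j(c)^{1-\eta_0}.$$

This proves (5.5). Consequently $J<\infty$ a.s. on $\{\tau<\infty\}$, and $\mathbb E^m_{x,\theta}[e^{\eta_0J/2};\tau<\infty]\le C$.

On $\{T_k<\infty\}$, the run starting at $T_i$, for $k_0\le i<k$, provides a block $(\ell_i,J_i)$ that is feasible at time $T_i$ and has $\ell_i\le T_{i+1}-T_i$. Place these blocks consecutively after $k_0$ copies of $(1,1)$. The copies are feasible because $c\le\gamma_{k_0}$. Each other block starts no later than it did before, so it remains feasible. Therefore $\sum_{i=k_0}^{k-1}J_i\ge I_k(c)-k_0$. Successive conditioning gives $Q_k\le C^k\exp\{-\eta_0I_k(c)/2\}$, and the theorem follows since $I_k(c)/k\to\infty$. ∎

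**Proposition 5.5.** *Let $\gamma_n/\epsilon_n$ be non-increasing and fix $c>0$.*

*(a) In case (Log), let $\gamma_n\asymp n^{-a}$ with $0<a\le1$. Let $\epsilon_n\asymp n^{-b}$ with $0\le b<a$, or let $\epsilon_n\equiv\infty$ and put $b=0$. Then (D3) holds and, as $k\to\infty$,*

$$I_k(c)\asymp\min\{k^{1+(a-b)r},\,D_k\},\qquad D_k=\begin{cases}k^{(1+r)/(1+r-ar)},&a<1,\\ k^{1+r}(\log k)^{-r},&a=1.\end{cases}$$

*(b) In case (Bdd), let $\sum\gamma_n=\infty$, $\gamma_n\log n\to0$ and $\gamma_n/\epsilon_n\to0$. Put $N(t)=\min\{n:\gamma_1+\dots+\gamma_n\ge t\}$. Then (D3) holds and, for large $k$,*

$$N(ck/2)\le I_k(c)\le N((c+\gamma_1)k).$$

This is proved in Appendix D. In case (b), Theorem 5.4 gives, for some $c'>0$ and large $k$, the bound $\exp(-c'k^{1/(1-a)})$ when $\gamma_n=n^{-a}$ with $0<a<1$. It gives $\exp(-e^{c'k})$ when $\gamma_n=1/n$.

## 6. Extremal examples

In this section $\Theta=(-1,1)$, $h(\theta)=-\theta$ and $w(\theta)=\theta^2/(1-\theta^2)$, so (A1) holds. The truncation sets are arbitrary, subject to $0\in\mathcal K_0$. The kernel does not depend on $\theta$, and the parameter is always started and reinitialized at $0$.

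**Proposition 6.1.** *Let $p>1$, $A>0$, $(\gamma_n)$ and $(\epsilon_n)$ be given. There is a model satisfying the assumptions of Theorem 5.3 in case (Pol) in which $\kappa$ is a sum of independent Bernoulli variables with parameters $1\wedge A\beta_n$. If $p\ge2$, it also satisfies (A2) for every $\alpha$, with $\sup_{\mathsf K}W<\infty$.*

*Proof.* Let $\mathsf X=\{0,1,\dots,\infty\}\times\mathbb R$. From $(n-1,y)$ the chain moves to $(n,y')$, where $y'=\pm2\beta_n^{-1/p}$ with probability $(1\wedge A\beta_n)/2$ each, and $y'=0$ otherwise. From $(\infty,y)$ it moves to $(\infty,0)$, which carries the unique invariant law.

Put $H_\theta(n,y)=y-\theta$, $W=1+|y|$ and $V=W^p$. Then $PV\le2^{p-1}(1+2^pA)$, and $g(n,y)=y$ solves the Poisson equation with $Pg=0$. This gives (D1), then (D2) by Proposition 5.1(b), and (A2) when $p\ge2$.

Let $\mathsf K=\{y=0\}$, start the chain at $(0,0)$, and reinitialize a rejected state $(n,y)$ at $(n,0)$. Then $\theta_n=0$ for all $n$. A nonzero $y'$ at time $n$ produces an increment of size $2(\epsilon_n\wedge1)$, which either exceeds $\epsilon_n$ or leaves $\Theta$. So reinitializations occur exactly when $y'\ne0$. ∎

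For the power sequences of Theorem 4.2, this model with $A=1$ has

$$Q_k\ge\prod_{n\le k}(1\wedge\beta_n)\ge C^{-k}(k!)^{-p(a-b)},$$

which matches the upper bound. The clock in the state is not needed for the exponent. Take $H_\theta(x)=x-\theta$ with i.i.d. symmetric noise such that $\mathbb P(|X|>t)\asymp t^{-p}(\log t)^{-2}$ for large $t$. The assumptions hold as above, and

$$Q_k\ge\prod_{n\le k}\mathbb P(|X|>\beta_n^{-1/p})=(k!)^{-p(a-b)+o(1)}.$$

**Corollary 6.2.** *Let $p\ge2$, $\alpha\in(0,1]$ and $\omega_k\to\infty$. There are a model and sequences satisfying (A1)–(A3), with $\sup_{\mathsf K}W<\infty$, for which $\limsup_k\omega_k(k!\,Q_k)^{1/k}=\infty$.*

*Proof.* Choose integers $1\le N_1<N_2<\cdots$ with $\omega_{N_i}\ge4^i$, and put

$$\beta_n=\sum_{i\ge1}2^{-i}\min\{N_i^{-1},N_i^{1/2}n^{-3/2}\},\qquad\gamma_n=\beta_1^{1/p}/n,\qquad\epsilon_n=\gamma_n\beta_n^{-1/p}.$$

The sequence $\beta_n$ is non-increasing and at most $1$, its sum is at most $3$, and $n^{3/2}\beta_n$ is non-decreasing. Hence $\epsilon_n$ is non-increasing and $\epsilon_n\le n^{-1/4}$. So (A3) holds, and $\beta_n$ agrees with its earlier definition. Proposition 6.1 with $A=1$ gives $Q_k\ge\beta_k^k$. At $k=N_i$ we obtain $(k!\,Q_k)^{1/k}\ge k\beta_k/e\ge2^{-i}/e$. ∎

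The last example is a signed version of the classical forward recurrence time chain.

**Proposition 6.3.** *Let $\psi$ be admissible and $c>0$. There is a model satisfying (A1), (D1), (D2) and $\sup_{\mathsf K}V<\infty$, with an irreducible aperiodic kernel, such that $Q_k\ge\exp\{-5I_k(c)\}$ for all $k$ and all sequences satisfying (D3).*

*Proof.* Let $\mathsf X=\mathbb Z$ and $\mathsf K=\{0\}$. Put $P(0,x)=\tanh(1)e^{-2|x|}$, and $P(x,x-\operatorname{sgn}x)=1$ for $x\ne0$. Let $V(x)=e^{|x|}$, $A=1+2/c$ and

$$H_\theta(x)=-\theta+A\operatorname{sgn}(x)\psi(e^{|x|}).$$

Condition (D1) holds with $\lambda=1/e$. The invariant law is symmetric, so $h(\theta)=-\theta$. The Poisson equation is solved by $g(x)=A\operatorname{sgn}(x)\sum_{i=1}^{|x|}\psi(e^i)$, and $|g|\le CV^{1-\sigma/2}$. Proposition 5.1(b) gives (D2).

Take blocks $(\ell_i,s_i)$ attaining $I_k(c)$, and put $T_0=0$. Suppose that $T_{i-1}=m\le n_{i-1}$, so that the $i$th block is feasible at time $m$. With probability $\tanh(1)e^{-4s_i}\ge e^{-5s_i}$, the chain jumps to $2s_i$. Then $H\ge2\psi(e^{s_i})/c$ at iterations $m+1,\dots,m+\ell_i$, until a reinitialization occurs. By (5.4), either the first increment exceeds $\epsilon_{m+1}$ or these increments would carry the parameter out of $\Theta$. In both cases $T_i\le m+\ell_i\le n_i$. Multiplying over $i\le k$ proves the bound. ∎

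## 7. A controlled MCMC algorithm

Consider the adaptive Metropolis algorithm of [11], in the form studied in Section 7 of AMP. Here $\theta=(\mu,\Gamma)$ with $\Gamma$ positive definite. The kernel $P_\theta$ is the random walk Metropolis kernel with proposal covariance $\Gamma$ and target density $\pi$, and

$$H_\theta(x)=\big(x-\mu,\ (x-\mu)(x-\mu)^\top-\Gamma\big).$$

Assume their condition (ADM1): $\pi$ is positive and $C^1$, and as $|x|\to\infty$,

$$\Big\langle\frac x{|x|},\nabla\log\pi(x)\Big\rangle\to-\infty,\qquad\limsup\Big\langle\frac x{|x|},\frac{\nabla\pi(x)}{|\nabla\pi(x)|}\Big\rangle<0.$$

Put $V=(\sup\pi/\pi)^{1/2}$. AMP verify (A1). Their Lemmas 7.1–7.2 and Proposition 5.1 give $P_\theta V\le\lambda V+B$ on compact sets, and (A2)(i) with $W=V^{1/2}$.

The first limit above gives $\log V(x)\ge|x|-C$. Hence $|H_\theta|\le C(1+\log V)^2$ on compact sets, and (D1) and (D2) hold in case (Log) with $r=1/2$.

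Let $\mathsf K$ be bounded and $\gamma_n=\gamma_1/n$. Theorem 5.4 and Proposition 5.5 give, for some $c'>0$ and large $k$,

$$Q_k\le\begin{cases}\exp\{-c'k^{(3-b)/2}\},&\epsilon_n=\epsilon_1n^{-b},\ 0<b<1,\\ \exp\{-c'k^{3/2}(\log k)^{-1/2}\},&\epsilon_n\equiv\infty.\end{cases}$$

We do not claim that these rates are optimal for this particular algorithm.

## Appendix A. Proof of Proposition 4.1

Apply (A2) on $\mathcal K$ and take $\rho=\epsilon_*\wedge1$. We may assume $\gamma_{m+1}\le\lambda_0$, since otherwise the bound is trivial for large $C$. Put

$$W_j=W(X_j)\mathbf 1\{\tau\ge j\},\qquad D=\Big(\sum_{j=m+1}^n\gamma_j^{1+\alpha}\Big)^{1/(1+\alpha)}.$$

Then $\|W_j\|_{L^p}\le C$ for $j\ge m$. By Markov's inequality, the probability that $\tau=j$ and $|\theta_j-\theta_{j-1}|>\epsilon_j\wedge\rho$ is at most $C\beta_j$.

It remains to treat the event $\{\tau\le n,\ \theta_\tau\notin\mathcal K\}$. By Lemma 3.1, on this event one of the sums

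$$\Sigma_k=\sum_{j=m+1}^k\gamma_j\{H_{\theta_{j-1}}(X_j)-h(\theta_{j-1})\},\qquad m<k\le\tau\wedge n,$$

has norm greater than $\delta_0$. We use the decomposition of [4] and AMP. Put $u_\theta=P_\theta g_\theta$ and $\xi_j=\{g_{\theta_{j-1}}(X_j)-u_{\theta_{j-1}}(X_{j-1})\}\mathbf 1\{\tau\ge j\}$. Then

$$\begin{aligned}\Sigma_k={}&\sum_{j=m+1}^k\gamma_j\xi_j+\{\gamma_{m+1}u_{\theta_m}(X_m)-\gamma_ku_{\theta_{k-1}}(X_k)\}\\&+\sum_{j=m+1}^{k-1}(\gamma_{j+1}-\gamma_j)u_{\theta_{j-1}}(X_j)+\sum_{j=m+1}^{k-1}\gamma_{j+1}(u_{\theta_j}-u_{\theta_{j-1}})(X_j).\end{aligned}$$

We bound the maximum over $k\le\tau\wedge n$ of each of the four terms, using $1+\alpha\le2\le p$.

1. The $\xi_j$ are martingale differences with $|\xi_j|\le C(W_j+W_{j-1})$. The inequalities of Doob, Burkholder and Minkowski give the $L^p$ bound $C(\sum_{j=m+1}^n\gamma_j^2)^{1/2}\le CD$.
2. The second term is at most $C\gamma_{m+1}W_m+C\max_{m<j\le n}\gamma_jW_j$. Its $L^p$ norm is at most $C(\sum_{j=m+1}^n\gamma_j^p)^{1/p}\le CD$.
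3. The third term has $L^p$ norm at most $C\sum_{j>m}(\gamma_j-\gamma_{j+1})\le CD$.
4. Since $|\theta_j-\theta_{j-1}|\le C\gamma_jW_j$, the fourth term is at most $C\sum_{j=m+1}^n(\gamma_jW_j)^{1+\alpha}$. Its $L^{p/(1+\alpha)}$ norm is at most $CD^{1+\alpha}$.

Each maximum therefore exceeds $\delta_0/4$ with probability at most $CD^p$. ∎

## Appendix B. Proof of Proposition 5.1

(a) Put $\bar\lambda=\lambda^{1/m}$ and $V_\theta=\sum_{i=0}^{m-1}\bar\lambda^{-i}P^i_\theta V$, as in Lemma B.2 of AMP. Then $V\le V_\theta\le CV$ and $P_\theta V_\theta\le\bar\lambda V_\theta+\bar\lambda^{1-m}B$. By uniform continuity on a compact set, $V_\theta\le\bar\lambda^{-1/2}V_{\theta'}$ when $|\theta-\theta'|$ is small enough. This gives (D1).

For (b) and (c), it suffices to verify (D2) with a function satisfying $|g|\le CV^{1/p}$. Indeed, clipping $g$ at a high level changes it by at most $\varepsilon V$, with $\varepsilon$ arbitrarily small, and (D1) gives $P_{\theta'}V\le CV$ locally.

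(b) The difference $H_\theta-h(\vartheta)-(g_\vartheta-P_{\theta'}g_\vartheta)$ equals

$$h(\theta)-h(\vartheta)+(g_\theta-g_\vartheta)+(P_{\theta'}g_{\theta'}-P_\theta g_\theta)+P_{\theta'}(g_\vartheta-g_{\theta'}).$$

This tends to zero in $\|\cdot\|_V$ as $\theta,\theta'\to\vartheta$. Take $g=\langle\nabla w(\vartheta),g_\vartheta\rangle$.

(c) For $|\theta-\vartheta|\le\delta$, the left side of (D2) is at most

$$f=\langle\nabla w(\vartheta),H_\vartheta-h(\vartheta)\rangle+|\nabla w(\vartheta)|\sup_{|\theta''-\vartheta|\le\delta}|H_{\theta''}-H_\vartheta|.$$

Choose $\delta$ with $\pi_\vartheta f\le\eta/2$, and put $g=\sum_{n\ge0}(P^n_\vartheta f-\pi_\vartheta f)$. Then $|g|\le CW$ and $f\le g-P_\vartheta g+\eta/2$. Finally $|P_{\theta'}g-P_\vartheta g|\le\eta W/2$ for $\theta'$ near $\vartheta$. ∎

## Appendix C. Proof of Proposition 5.2

We begin with a maximal inequality. It rests on the concavity of $v\mapsto\Phi(z+U(v))$, a device from [8]. The function $U$ is used in [9] to bound sums over an excursion of a homogeneous chain, and [1] gives related bounds for logarithmic envelopes. Here the device is applied to a reflected sum with decreasing weights.

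**Lemma C.1.** *Let $(V_j,j>m)$ be non-negative and adapted, with $\mathbb E[V_{j+1}\mid\mathcal F_j]\le\lambda V_j+B$, where $\lambda\in(0,1)$ and $B>0$. For $t\in(0,1]$ put*

$$A_j=\frac{(1-\lambda)V_j-B}{\chi(1+tV_j)}.$$

*Then, for $\delta>0$,*

$$\mathbb P\Big(\max_{m<l\le i\le n}t\sum_{j=l}^i\gamma_jA_j\ge\delta\Big)\le(1+B+\mathbb EV_{m+1})\sum_{j=m+1}^n\frac1{\Phi(\delta/\gamma_j)}.$$

*Proof.* Put $Z_m=0$ and, for $j>m$,

$$Z_j=(Z_{j-1}+t\gamma_jA_j)_+,\qquad U_j=U(1+tV_j),\qquad Y_j=Z_{j-1}+\gamma_jU_j.$$

Let $v_j=1+t(\lambda V_j+B)$. Concavity of $U$ gives

$$0\le U(v_j)\le U_j-tA_j.\tag{C.1}$$

In particular $Z_j\le Y_j$. So the event in the statement implies $\max_{m<j\le n}Y_j\ge\delta$.

For $z\ge0$, the function $y(v)=\Phi(z+U(v))$ satisfies $y\ge v$ and $y'=\chi(y)/\chi(v)$. Hence

$$y''=\chi(y)\{\chi'(y)-\chi'(v)\}/\chi(v)^2\le0.$$

Jensen's inequality now gives the first inequality in

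$$\mathbb E[\Phi(Z_j/\gamma_j+U_{j+1})\mid\mathcal F_j]\le\Phi(Z_j/\gamma_j+U(v_j))\le\Phi(Y_j/\gamma_j)+B.\tag{C.2}$$

If $Z_j>0$, the second inequality follows from (C.1). If $Z_j=0$, it follows from $v_j\le\Phi(U_j)+B$.

Define $F_j(y)=1\wedge\{\Phi(y/\gamma_j)/\Phi(\delta/\gamma_j)\}$. Since $u\Phi'(u)/\Phi(u)$ is non-decreasing, the ratio $\Phi(yu)/\Phi(\delta u)$ is non-increasing in $u$ for $0\le y\le\delta$. Thus $F_{j+1}\le F_j$. Also $Y_{j+1}\le Z_j+\gamma_jU_{j+1}$. Therefore (C.2) gives

$$\mathbb E[F_{j+1}(Y_{j+1})\mid\mathcal F_j]\le F_j(Y_j)+B/\Phi(\delta/\gamma_j).$$

So $F_j(Y_j)+B\sum_{i=j}^{n-1}1/\Phi(\delta/\gamma_i)$, for $m<j\le n$, is a non-negative supermartingale. It is at least $1$ when $Y_j\ge\delta$. Finally $\mathbb EF_{m+1}(Y_{m+1})\le(1+\mathbb EV_{m+1})/\Phi(\delta/\gamma_{m+1})$, and the supermartingale maximal inequality completes the proof. ∎

*Proof of Proposition 5.2.* Apply (D1) on $\mathcal K$, and let $|H_\theta|\le C_H\psi(V)$ there. On the compact set $\mathcal S=\{M\le w\le M+1\}$ we have $\langle\nabla w,h\rangle\le-2\mu$ for some $\mu>0$. Put $\eta=\mu(1-\lambda)/(6B)$.

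*Step 1: a one-step inequality.* For each $\vartheta\in\mathcal S$, choose $g$ and an open ball $O\subset\Theta$ centred at $\vartheta$ as in (D2). Take the ball so small that $|\nabla w-\nabla w(\vartheta)|\le\eta/C_H$ on it. Finitely many of the concentric balls of half the radius cover $\mathcal S$. Denote the corresponding data by $(\vartheta_i,g_i,O_i)$.

Let $\varphi_i:\mathbb R^d\to[0,1]$ be continuous, supported in these smaller balls, with sum $1$ on $\mathcal S$. Put

$$f_\theta=\sum_i\varphi_i(\theta)g_i,\qquad G=1+\sup_{\theta,x}|f_\theta(x)|.$$

Choose $\rho\le1\wedge\epsilon_*$ smaller than all the half radii. Take it also so small that $\theta\in\mathcal K$ and $|\theta'-\theta|\le\rho$ imply

$$\theta'\in\Theta,\qquad|w(\theta')-w(\theta)|\le\tfrac14,\qquad\sup_x|f_{\theta'}(x)-f_\theta(x)|\le\eta.$$

Let $\theta\in\mathcal S$, $\gamma>0$ and $\theta'=\theta+\gamma H_\theta(x)$, with $|\theta'-\theta|\le\rho$. Write $\Delta=\{w(\theta')-w(\theta)\}/\gamma$. If $\varphi_i(\theta)>0$, the segment $[\theta,\theta']$ lies in $O_i$, and so

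$$\Delta\le\langle\nabla w(\vartheta_i),H_\theta(x)\rangle+\eta V(x)\le-2\mu+g_i(x)-P_{\theta'}g_i(x)+2\eta V(x).$$

Average with the weights $\varphi_i(\theta)$ and replace $P_{\theta'}f_\theta$ by $P_{\theta'}f_{\theta'}$. This gives the first of the two bounds in

$$\Delta+2\mu-f_\theta(x)+P_{\theta'}f_{\theta'}(x)\le\min\{3\eta V(x),\ C_1\psi(V(x))\}.$$

The second holds for some $C_1$ because $\Delta\le C\psi(V(x))$ and $f$ is bounded.

Choose $t\in(0,1/2]$ with $C_1(2t)^\sigma\le6\eta$, and let $v\ge1$. If $tv\le1$, then $\chi(1+tv)\le2$. If $tv>1$, then $\chi(1+tv)\le\chi(2tv)\le(2t)^\sigma\chi(v)$. In both cases

$$\min\{3\eta v,C_1\psi(v)\}\le\frac{6\eta v}{\chi(1+tv)}\le\mu+\frac\mu B\cdot\frac{(1-\lambda)v-B}{\chi(1+tv)},$$

where the last step uses $\chi\ge1$. The left side is non-decreasing in $v$. Hence, for every $v\ge V(x)$,

$$\Delta\le-\mu+f_\theta(x)-P_{\theta'}f_{\theta'}(x)+\frac\mu B\cdot\frac{(1-\lambda)v-B}{\chi(1+tv)}.\tag{C.3}$$

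*Step 2: moments.* For $j>m$ put $V_j=V_{\theta_{j-1}}(X_j)\mathbf 1\{\tau\ge j\}$. On $\{\tau>j\}$, the points $\theta_{j-1}$ and $\theta_j$ lie in $\mathcal K$ and within $\epsilon_*$ of each other. So (D1) gives $\mathbb E[V_{j+1}\mid\mathcal F_j]\le\lambda V_j+B$. It also gives $\mathbb EV_{m+1}\le CV(x)$. Thus $\sup_j\mathbb EV_j\le CV(x)$, which proves (5.2).

In proving (5.3) we may assume that $\gamma_{m+1}\le\bar\gamma:=\min\{1/(8G),\rho/(2C_H)\}$. Otherwise $q_{m+1}(c_1)\ge1/\Phi(c_1/\bar\gamma)$, and the bound is trivial for large $C$.

*Step 3: large increments.* Suppose that $\tau=j$ and $|\theta_j-\theta_{j-1}|>\epsilon_j\wedge\rho$. Then $C_H\gamma_j\psi(V_j)>\epsilon_j\wedge\rho$. Since $\psi\le1+U$, either

$$V_j\ge\psi^{-1}\Big(\frac{\epsilon_j}{C_H\gamma_j}\Big)\qquad\text{or}\qquad V_j\ge\Phi\Big(\frac\rho{2C_H\gamma_j}\Big).$$

By Markov's inequality, this has probability at most $CV(x)\,q_j(\rho/(2C_H))$.

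*Step 4: crossing $\mathcal S$.* Suppose instead that $\tau=i\le n$ and $|\theta_i-\theta_{i-1}|\le\epsilon_i\wedge\rho$. Then $\theta_i\in\Theta$ and $w(\theta_i)>M+1$. Let $l-1\ge m$ be the last time before $i$ at which $w\le M$. Then $w(\theta_l)\le M+1/4$, so $l<i$, and $\theta_l,\dots,\theta_{i-1}\in\mathcal S$.

Put $u_j=P_{\theta_j}f_{\theta_j}(X_j)$ and $\xi_j=\{f_{\theta_{j-1}}(X_j)-u_{j-1}\}\mathbf 1\{\tau\ge j\}$. Apply (C.3) at each step $j=l+1,\dots,i$ with $v=V_j$, multiply by $\gamma_j$ and sum:

$$\frac34\le\sum_{j=l+1}^i\gamma_j(\xi_j-\mu)+\frac\mu B\sum_{j=l+1}^i\gamma_jA_j+\sum_{j=l+1}^i\gamma_j(u_{j-1}-u_j).$$

Summation by parts bounds the last sum by $2G\gamma_{l+1}\le1/4$. So one of the first two terms is at least $1/4$.

For the second term, Lemma C.1 with $\delta=tB/(4\mu)$ bounds the probability by $CV(x)\sum_{j=m+1}^n1/\Phi(\delta/\gamma_j)$.

For the first term, fix $l'\in(m,n]$ and put $y=2\mu/(G^2\gamma_{l'})$. Each $\xi_j$ is conditionally centred and conditionally lies in an interval of length $2G$. By Hoeffding's lemma, for $j\ge l'$,

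$$\mathbb E[e^{y\gamma_j\xi_j}\mid\mathcal F_{j-1}]\le e^{y^2\gamma_j^2G^2/2}\le e^{y\gamma_j\mu}.$$

The supermartingale maximal inequality and (5.1) give

$$\mathbb P\Big(\sup_{i\ge l'}\sum_{j=l'}^i\gamma_j(\xi_j-\mu)\ge\frac14\Big)\le e^{-y/4}\le\frac1{\Phi(\mu/(2G^2\gamma_{l'}))}.$$

Sum over $l'$ and add the other contributions. This proves (5.3) with $c_1=\min\{\rho/(2C_H),\ tB/(4\mu),\ \mu/(2G^2)\}$. ∎

## Appendix D. Proof of Proposition 5.5

(a) For every $c$, $q_n(c)$ decays faster than any power of $n$, so (D3) holds. We use $\psi(e^s)\asymp s^{1/r}$ for $s\ge1$. Implied constants may depend on $c$.

For the upper bound we exhibit feasible blocks, with $C$ large enough.

- If $\epsilon_n\asymp n^{-b}$, take $\ell_i=1$ and $s_i=\lceil Ck^{(a-b)r}\rceil$. The cost is $O(k^{1+(a-b)r})$. This construction is not needed when $\epsilon_n\equiv\infty$, because $D_k\le k^{1+ar}$ for $k\ge3$.
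- If $a<1$, take $\ell_i=s_i=s=\lceil Ck^{ar/(1+r-ar)}\rceil$. The left side of (5.4) is at least a constant times $s^{1+1/r}(ks)^{-a}\ge C^{1+1/r-a}$. The cost is $O(D_k)$.
- If $a=1$, let $\delta=r\log k/(2k)$, which is at most $1$ for large $k$. Take $\ell_i=\lceil\delta(n_{i-1}+1)\rceil$. The numbers $y_i=n_i+1+1/\delta$ satisfy $y_i\le(1+\delta)y_{i-1}$, so $\ell_i\le\delta y_{i-1}\le2k^{r/2}$. The stepsizes in each block add up to at least a constant times $\ell_i/n_i\ge\delta/2$. Thus $s_i=\lceil C\delta^{-r}\rceil$ satisfies (5.4) and exceeds $\ell_i$ for large $k$. The cost is $O(D_k)$.

For the lower bound, take any feasible sequence and write $\sum s_i=kL$. At least $k/4$ indices $i>k/2$ have $s_i\le4L$. If one of these blocks satisfies (5.4) through the ratio $\gamma/\epsilon$, then $L^{1/r}\gtrsim k^{a-b}$.

Otherwise the stepsizes in each of these blocks add up to at least a constant times $L^{-1/r}$. The blocks are disjoint and lie in $(k/2,kL]$, so

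$$kL^{-1/r}\lesssim\sum_{k/2<j\le kL}j^{-a}.$$

For $a<1$, the sum is $O((kL)^{1-a})$, which gives $L\gtrsim k^{ar/(1+r-ar)}$. For $a=1$, it is $O(1+\log L)$, which gives $L\gtrsim(k/\log k)^r$. In both cases $kL\gtrsim D_k$.

(b) For large $n$ we have $q_n(c)=e^{-c/\gamma_n}$, so (D3) holds. In a feasible sequence, all but a bounded number of blocks have stepsizes adding up to at least $c$. Hence $\sum s_i\ge n_k\ge N(ck/2)$ for large $k$.

Conversely, end each block as soon as its stepsizes add up to at least $c$, and take $s_i=\ell_i$. Each such sum is less than $c+\gamma_1$. So the cost is $n_k\le N((c+\gamma_1)k)$. ∎
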